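# A Short Proof of the Exponential Stability of LMS-Based Distributed Adaptive Filters with Filtered φ-Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xie and Guo (2017) showed that the consensus filter built on the standard least mean squares (LMS) algorithm is $L_p$-exponentially stable for small gains. They assume a connected undirected network, a stochastic cooperative information (SCI) condition, and regressors obtained by linearly filtering $\phi$-mixing sequences with an exponential moment bound. Their proof imports a stochastic averaging theorem for unbounded random matrices and three further results. We give a short, self-contained proof under the same hypotheses, by comparing the filter with one whose regressors are bounded and have finite memory. The constants depend on the consensus weight. The original statement asserts that they do not, and we show that this assertion holds exactly when every sensor is excited on its own.

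*Keywords:* Least mean squares, distributed adaptive filters, $L_p$-exponential stability, $\phi$-mixing, truncation, stochastic cooperative information

## 1. INTRODUCTION

### A. Motivation

A network of sensors can track a parameter that none of them could identify alone. In the consensus LMS filter, each sensor takes a gradient step on its own data and also moves towards the estimates of its neighbors. The tracking error is governed by a product of random matrices, and the basic problem is to show that the moments of this product decay exponentially.

For normalized algorithms the factors are bounded. This is the setting of the LMS results in Guo (1994) and Xie and Guo (2015), and the recent analyses of Gan et al. (2026) and Jin et al. (2026) also have bounded factors. Durmus et al. (2021) allow unbounded factors, driven by a Markov chain with a drift condition. For the standard LMS with unbounded, non-stationary, linearly filtered $\phi$-mixing signals, Guo et al. (1997) treated a single sensor and Xie and Guo (2017) treated networks.

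The proof of Xie and Guo (2017) is the only one we know for networks in this generality. It is a reduction to four earlier results:

- the stochastic averaging theorem of Guo et al. (1997, Theorem 1);
- two exponential moment estimates that verify the hypotheses of that theorem (Guo et al. (1997), Lemmas 4 and 6);
- a stability theorem of Xie and Guo (2015), applied to the averaged system.

The proof below uses none of them. We truncate the regressors in amplitude and in lag *before* expanding any matrix product. The truncated factors have norm at most one, so the whole cost of truncation is the exponential of a sum of scalar errors. This separates the two probabilistic hypotheses. The moment bound controls the scalar errors without any use of mixing. Mixing is applied only to bounded matrices of finite memory, for which a second moment computation is enough.

The individual tools are not new. Expanding a product to first order on blocks is the usual step of averaging theory; see Guo and Ljung (1995) and Guo et al. (1997), the closest work in method. To our recollection, the latter also truncates large values and uses a sum over subsets like the one in Lemma 4. Finite-window approximation of functions of mixing sequences is classical (Billingsley (1968)), and Lemma 4 is in the spirit of the exponentially good approximations of Dembo and Zeitouni (1998). Lemma 3 is an elementary deterministic counterpart of the network result of Xie and Guo (2015). Our contribution is the single comparison that makes the general averaging theorem and its verification unnecessary.

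Sections 2 and 3 set out the model and the hypotheses. Section 4 states the results and corrects a quantifier in the original statement. Section 5 contains the whole stability proof, and Section 6 concludes.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. Symmetric matrices are compared in the positive semidefinite order. In matrix products later factors stand on the left, and an empty product is $I$.

*Graph theory.* The network is an undirected graph on $\{1,\dots,n\}$ with a symmetric, nonnegative weight matrix $\mathcal A=(a_{il})$ whose rows sum to one. Its Laplacian $\mathcal L=I-\mathcal A$ satisfies $0\le\mathcal L\le2I$ and $\mathcal L\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector. If the graph is connected, the second smallest eigenvalue $\lambda_2$ of $\mathcal L$ is positive. For $n=1$ we set $\lambda_2=1$.

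## 2. PROBLEM FORMULATION

Sensor $i$ observes
$$y_k^i=(\varphi_k^i)^\top\theta_k+v_k^i,\qquad k\ge0,\tag{1}$$
with regressor $\varphi_k^i\in\mathbb R^m$, unknown parameter $\theta_k$ and disturbance $v_k^i$. Given a gain $\mu>0$ and a consensus weight $\nu\in(0,1)$, it updates its estimate by
$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\varphi_k^i\big[y_k^i-(\varphi_k^i)^\top\hat\theta_k^i\big]-\mu\nu\sum_{l=1}^na_{li}(\hat\theta_k^i-\hat\theta_k^l).\tag{2}$$
Put
$$F_k^i=\varphi_k^i(\varphi_k^i)^\top,\qquad G_k=\operatorname{diag}\{F_k^1,\dots,F_k^n\}+\nu(\mathcal L\otimes I_m).\tag{3}$$
The stacked error $\widetilde\Theta_k=\operatorname{col}_i\{\hat\theta_k^i-\theta_k\}$ satisfies
$$\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k+\mu\operatorname{col}_i\{\varphi_k^iv_k^i\}-\mathbf 1\otimes(\theta_{k+1}-\theta_k).$$
The object to be estimated is therefore
$$\Psi(t,k)=\prod_{j=k+1}^t(I-\mu G_j),\qquad t\ge k\ge0.\tag{4}$$

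## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

*Definition 1.* The sequence $\{G_k\}$ is $L_p$-exponentially stable, written $\{G_k\}\in S_p$, if there are $M>0$ and $\mu^*,\alpha\in(0,1)$ such that
$$\|\Psi(t,k)\|_{L_p}\le M(1-\mu\alpha)^{t-k}\qquad\text{for all }\mu\in(0,\mu^*],\ t\ge k\ge0.\tag{5}$$

*Definition 2.* Given a sequence $\{\varepsilon_j\}_{j\in\mathbb Z}$, let $\mathcal F_k=\sigma(\varepsilon_j:j\le k)$. The sequence is $\phi$-mixing if there is a nonincreasing function $\phi(r)\to0$, with values in $[0,1]$, such that $|P(B\mid A)-P(B)|\le\phi(r)$ whenever $r\ge0$, $A\in\mathcal F_k$, $P(A)>0$ and $B\in\sigma(\varepsilon_j:j\ge k+r)$. We put $\phi(r)=1$ for $r<0$.

*Remark 1.* If $Y\in[0,1]$ is a function of $\{\varepsilon_j:j\ge k+r\}$, then
$$\big|\mathbb E[Y\mid\mathcal F_k]-\mathbb EY\big|\le\phi(r)\quad\text{a.s.}\tag{6}$$
Indeed, taking $B=\{Y>y\}$ and integrating over $y\in[0,1]$ gives $|\mathbb E[Y\mid A]-\mathbb EY|\le\phi(r)$ for every $A\in\mathcal F_k$ of positive probability.

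### 3.2 Conditions

*Condition 1 (**Network topology**).* The graph is connected.

*Condition 2 (**SCI condition**).* For some integer $h\ge1$ and some $\delta>0$,
$$\sum_{i=1}^n\sum_{j=k+1}^{k+h}\mathbb EF_j^i\ge\delta I_m\qquad\text{for all }k\ge0.\tag{7}$$

*Condition 3 (**Signals**).* For each $i$,
$$\varphi_k^i=\sum_{l\in\mathbb Z}A^i(k,l)\varepsilon_{k-l}^i+\xi_k^i,\qquad\sum_{l\in\mathbb Z}\sup_k\|A^i(k,l)\|<\infty,\tag{8}$$
where the matrices $A^i(k,l)$ are deterministic, $\{\xi_k^i\}$ is deterministic and bounded, and $\{\varepsilon_k^i\}$ is a $\phi$-mixing sequence in $\mathbb R^d$. Moreover, for some $\gamma,K>0$ and $M_0\ge1$,
$$\mathbb E\exp\Big(\gamma\sum_{j\in J}\|\varepsilon_j^i\|^2\Big)\le M_0e^{K|J|}\qquad\text{for every finite }J\subset\mathbb Z.\tag{9}$$

We say that sensor $i$ is *excited on its own* if, for some $h$ and $\delta>0$, (7) holds with only the $i$th term of the outer sum.

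*Remark 2.* Conditions 1–3 are exactly the hypotheses of Theorem 1 of Xie and Guo (2017). No mixing rate is prescribed, and nothing is assumed about the dependence between sensors. By (8) and (9), each moment of $\varepsilon_k^i$ and $\varphi_k^i$ is bounded uniformly in $k$, and the series for $\varphi_k^i$ converges absolutely almost surely.

## 4. THE MAIN RESULTS

**Theorem 1.** Assume Conditions 1–3.

(a) There is $\alpha_0\in(0,1)$ with the following property. For every $p\ge1$ and $\nu_0\in(0,1)$ there is $\mu^*\in(0,1)$ such that
$$\|\Psi(t,k)\|_{L_p}\le2(1-\mu\nu\alpha_0)^{t-k}\tag{10}$$
for all $\nu\in[\nu_0,1)$, $\mu\in(0,\mu^*]$ and $t\ge k\ge0$. In particular, $\{G_k\}\in S_p$ for every $p\ge1$ and every $\nu\in(0,1)$.

(b) If every sensor is excited on its own, then for each $p\ge1$ one choice of $M,\alpha,\mu^*$ gives (5) for all $\nu\in(0,1)$.

*Remark 3.* The proof of Xie and Guo (2017) works with a fixed $\nu$ and concludes that $\{G_k\}\in S_p$. Part (a) contains this conclusion, and adds that $M=2$ and that the rate does not depend on $p$. Their printed statement, however, chooses $M,\alpha,\mu^*$ before $\nu\in(0,1)$. Read literally, it is false in general. The next theorem shows that part (b) covers every case in which it is true.

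**Theorem 2.** Assume Condition 3. Suppose that for $p=4$ one choice of $M,\alpha,\mu^*$ gives (5) for all $\nu\in(0,1)$. Then every sensor is excited on its own.

**Proof.** Fix $\mu=\mu^*$ and let $\nu\to0$. By Fatou's lemma, $\Psi^i(t,k)=\prod_{j=k+1}^t(I-\mu F_j^i)$ also satisfies the bound in (5). Choose $h$ with $M(1-\mu\alpha)^h\le1/2$. For a unit vector $u$, telescoping gives
$$u-\Psi^i(k+h,k)u=\mu\sum_{j=k+1}^{k+h}\Psi^i(k+h,j)\,\varphi_j^i\,(u^\top\varphi_j^i).$$
Taking $L_1$ norms and using Hölder's inequality, we get
$$\frac12\le\mu M\sup_j\|\varphi_j^i\|_{L_4}\sum_{j=k+1}^{k+h}\|u^\top\varphi_j^i\|_{L_2}.$$
Hence $\sum_{j=k+1}^{k+h}\mathbb E(u^\top\varphi_j^i)^2$ has a positive lower bound independent of $k$ and $u$. ∎

*Remark 4.* Neither dependence on $\nu$ in part (a) can be removed. Take $n=2$, $m=1$, all $a_{il}=1/2$ and $\varphi_j^1\equiv1$.

- *The rate.* If the second regressor is zero, $G_j$ is a constant symmetric matrix with a diagonal entry $\nu/2$. Hence $\|\Psi(t,k)\|\ge(1-\mu\nu/2)^{t-k}$.
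- *The gain.* Let instead the second regressor be independent over time, equal to $\sqrt{r_j}$ with probability $e^{-r_j}$ and to zero otherwise. Here the positive integers $r_j$ take each value on arbitrarily long intervals of positive times. Conditions 1–3 hold with $\gamma=1$. Let $\mu=3/r$. On an interval where $r_j=r$, the symmetric matrix $W=\mathbb E[(I-\mu G_j)\otimes(I-\mu G_j)]$ has a diagonal entry tending to $1+3e^{-r}$ as $\nu\to0$. For small $\nu$, therefore, $\mathbb E\|\Psi(t,k)\|^2\ge\|W\|^{t-k}$ is unbounded along these intervals. Since $r$ is arbitrary, no $\mu^*$ serves all $\nu$.

## 5. PROOF OF THEOREM 1

We use four lemmas, whose proofs are independent of one another. The first is the only place where Conditions 1 and 2 enter.

**Lemma 3.** Under Conditions 1–3 there is $c\in(0,1]$ such that, for every $\nu\in(0,1)$, the number $\lambda=c\nu$ satisfies
$$\sum_{j=k+1}^{k+h}\mathbb EG_j\ge\lambda hI\qquad\text{for all }k\ge0.\tag{11}$$

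**Proof.** Let $P_i=\sum_{j=k+1}^{k+h}\mathbb EF_j^i$. Then $0\le P_i\le\rho I$ with $\rho=h\sup_{i,j}\mathbb E\|\varphi_j^i\|^2$. Given $x=\operatorname{col}\{x_1,\dots,x_n\}$, write $x_i=z+y_i$ with $\sum_iy_i=0$. The quadratic form of the left side of (11) at $x$ is
$$Q=\sum_ix_i^\top P_ix_i+h\nu\,y^\top(\mathcal L\otimes I_m)y.$$
Thus $h\nu\lambda_2\|y\|^2\le Q$. By (7) and $z=x_i-y_i$,
$$\delta\|z\|^2\le\sum_iz^\top P_iz\le2Q+2\rho\|y\|^2.$$
Since $\|x\|^2=n\|z\|^2+\|y\|^2$ and $\nu<1$, we obtain $\nu\|x\|^2\le C_0Q$ with $C_0=2n/\delta+(1+2n\rho/\delta)/(h\lambda_2)$. Take $c=\min\{1,1/(hC_0)\}$. ∎

Next we normalize (8). Append the constant coordinate $1$ to $\varepsilon_k^i$, the column $\xi_k^i$ to $A^i(k,0)$, and a zero column to the other $A^i(k,l)$. Then multiply the $\varepsilon_k^i$ by a large constant and divide the matrices by it. These steps change neither the regressors nor the mixing property, and (9) persists with new $\gamma$ and $K$. So we may assume
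$$\xi_k^i=0,\qquad\|A^i(k,l)\|\le w_l,\qquad\sum_{l\in\mathbb Z}w_l=1.\tag{12}$$

For a level $R>0$ and an integer $q\ge0$, define
$$\psi_j^i=\sum_{|l|\le q}A^i(j,l)\,\varepsilon_{j-l}^i\,1_{\{\|\varepsilon_{j-l}^i\|^2\le R\}},\qquad H_j^i=\psi_j^i(\psi_j^i)^\top,\qquad\Delta_j^i=\|F_j^i-H_j^i\|.\tag{13}$$
Then $0\le H_j^i\le RI$, and $H_j^i$ depends only on $\varepsilon_{j-q}^i,\dots,\varepsilon_{j+q}^i$. The moment bound controls the truncation error.

**Lemma 4.** Assume (8), (9) and (12), and put $\kappa=(4/\gamma)\log M_0$. For every $\eta>0$ there are $R$ and $q$ such that, for all $i$, all $j,k,N\ge0$ and all $0<s\le\gamma/4$,
$$\mathbb E\Delta_j^i\le\eta,\qquad\mathbb E\exp\Big(s\sum_{j=k+1}^{k+N}\Delta_j^i\Big)\le e^{s(\kappa+\eta N)}.$$

**Proof.** Drop the index $i$, and put
$$X_j=\|\varepsilon_j\|^2,\qquad U_j=X_j1_{\{X_j>R\}},\qquad\tau=\sum_{|l|>q}w_l.$$
Expand $F_j$ as a double series over lags $l,l'$. The $(l,l')$ term has norm at most $w_lw_{l'}\max\{X_{j-l},X_{j-l'}\}$. It is missing from $H_j$ in only two cases. Either this maximum exceeds $R$, and is then at most $U_{j-l}+U_{j-l'}$; or it is at most $R$, and one of $|l|,|l'|$ exceeds $q$. Therefore
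$$\Delta_j\le2\sum_lw_lU_{j-l}+2R\tau.\tag{14}$$

For any set $\Lambda$ of $N$ integers,
$$\exp\Big(\frac\gamma2\sum_{j\in\Lambda}U_j\Big)\le\sum_{J\subset\Lambda}\exp\Big(\gamma\sum_{j\in J}(X_j-R/2)\Big),$$
because the single term $J=\{j\in\Lambda:X_j>R\}$ already dominates the left side. By (9), the right side has expectation at most $M_0(1+e^{K-\gamma R/2})^N$. Apply this to each shift of $\{k+1,\dots,k+N\}$. For $s=\gamma/4$, (14) and Jensen's inequality with the weights $w_l$ give
$$\mathbb E\exp\Big(s\sum_{j=k+1}^{k+N}\Delta_j\Big)\le M_0\exp\big\{N(e^{K-\gamma R/2}+2sR\tau)\big\}.$$
Also, (14) and $U_j\le X_j^2/R$ give
$$\mathbb E\Delta_j\le\frac2R\sup_l\mathbb EX_l^2+2R\tau.$$

Choose $R$ so that $e^{K-\gamma R/2}\le\gamma\eta/8$ and $(2/R)\sup_l\mathbb EX_l^2\le\eta/2$ for every sensor. Then choose $q$ so that $2R\tau\le\eta/2$. Both claims follow for $s=\gamma/4$, and Jensen's inequality extends the second to smaller $s$. ∎

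Mixing controls the fluctuations of the truncated matrices. For a block length $T$, let
$$Z_k^i=\Big\|\sum_{j=k+1}^{k+T}(H_j^i-\mathbb EH_j^i)\Big\|,$$
so that $0\le Z_k^i\le RT$.

**Lemma 5.** Assume (12) and that each $\{\varepsilon_k^i\}$ is $\phi$-mixing. Fix $R$, $q$ and $\eta>0$. If $T$ is large enough, then for all $i$, all integers $k,B\ge0$ and all $0<s\le1/(RT)$,
$$\mathbb E\exp\Big(s\sum_{b=0}^{B-1}Z_{k+bT}^i\Big)\le e^{s\eta BT}.$$

**Proof.** Fix a sensor, drop its index, and let $\{\mathcal F_k\}$ be its own filtration. The matrix $D_j=H_j-\mathbb EH_j$ is symmetric and $\mathcal F_{j+q}$-measurable, and $\|D_j\|\le R$. Applying (6) to $u^\top H_{j+r}u/R$, for a countable dense set of unit vectors $u$, gives
$$\big\|\mathbb E[D_{j+r}\mid\mathcal F_{j+q}]\big\|\le R\,\phi(r-2q),\qquad r\ge0.$$
Now $Z_k^2\le\sum_{j,j'=k+1}^{k+T}\operatorname{tr}(D_jD_{j'})$. Conditioning each term first on $\mathcal F_{\min(j,j')+q}$, we get
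$$\mathbb E[Z_k^2\mid\mathcal F_{k+q}]\le2mR^2T\sum_{r=0}^{T-1}\phi(r-2q)=o(T^2).$$
So for large $T$ we have $\mathbb E[Z_k\mid\mathcal F_{k+q}]\le\eta T/2$ almost surely, for every $k$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[e^{sZ_k}\mid\mathcal F_{k+q}]\le1+s\eta T\le e^{s\eta T}.$$
Each $Z_k$ is $\mathcal F_{k+T+q}$-measurable, so successive conditioning from the last block to the first proves the claim. ∎

The last lemma is deterministic and requires no bound on the $G_j$.

**Lemma 6.** Let $G_1,\dots,G_r$ be square matrices, and let $H_1,\dots,H_r$ be symmetric matrices of the same size with $0\le H_j\le CI$. If $\mu>0$ and $\mu Cr\le1/2$, then
$$\Big\|\prod_{j=1}^r(I-\mu G_j)\Big\|\le\exp\Big\{-\mu\lambda_{\min}\Big(\sum_jH_j\Big)+(\mu Cr)^2+2\mu\sum_j\|G_j-H_j\|\Big\}.$$

**Proof.** Put $x=\mu Cr$, $y=\mu\sum_j\|G_j-H_j\|$ and $u=x^2-\mu\lambda_{\min}(\sum_jH_j)$. Expanding the product gives
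$$\Big\|\prod_j(I-\mu H_j)\Big\|\le\Big\|I-\mu\sum_jH_j\Big\|+e^x-1-x\le1+u\le e^u.$$
Next write $I-\mu G_j=(I-\mu H_j)-\mu(G_j-H_j)$ and expand again. Because $\|I-\mu H_j\|\le1$,
$$\Big\|\prod_j(I-\mu G_j)\Big\|\le e^u+\prod_j\big(1+\mu\|G_j-H_j\|\big)-1\le e^u+e^y-1.$$
Finally, $u\ge-1/2$ implies $1\le2e^u$. So the right side is at most $e^u(2e^y-1)\le e^{u+2y}$. ∎

**Proof of Theorem 1.** Fix $p\ge1$, $h$ and $\lambda_0\in(0,1]$. We shall find $\mu^*$ such that
$$\|\Psi(t,k)\|_{L_p}\le2(1-\mu\lambda/4)^{t-k},\qquad0<\mu\le\mu^*,\quad t\ge k\ge0,\tag{15}$$
whenever $\nu\in(0,1)$ and $\lambda\in[\lambda_0,1]$ satisfy (11).

This proves both parts. For (a), use Lemma 3 with $\lambda=c\nu$, $\lambda_0=c\nu_0$ and $\alpha_0=c/4$. For (b), take $h$ and $\delta$ common to all sensors. Since $\mathcal L\ge0$, (11) then holds for every $\nu$ with $\lambda=\lambda_0=\min\{1,\delta/h\}$.

*Choice of constants.* Put $\eta=\lambda_0/(10n)$. Take $R$ and $q$ from Lemma 4, and then a multiple $T$ of $h$ that is large enough for Lemma 5. Set
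$$\mu^*=\min\Big\{\frac{\eta}{(R+2)^2T},\ \frac1{2npRT},\ \frac{\gamma}{16np},\ \frac{\log2}{T+2n\kappa}\Big\}.$$

*A pathwise bound.* Let $H_j=\operatorname{diag}\{H_j^1,\dots,H_j^n\}+\nu(\mathcal L\otimes I_m)$. Then
$$0\le H_j\le(R+2)I,\qquad\|G_j-H_j\|\le\sum_i\Delta_j^i.$$
Put $N=t-k$ and $B=\lfloor N/T\rfloor$. Split $\{k+1,\dots,t\}$ into $B$ consecutive blocks of length $T$, numbered $b=0,\dots,B-1$, and a shorter, possibly empty, final block. Write
$$H_j=\mathbb EG_j-\mathbb E(G_j-H_j)+(H_j-\mathbb EH_j).$$
Summing over block $b$ and using (11) and Lemma 4 gives
$$\lambda_{\min}\Big(\sum_{j\in\text{block }b}H_j\Big)\ge\lambda T-n\eta T-\sum_iZ_{k+bT}^i.$$
On the final block we use only $\lambda_{\min}\ge0$.

Apply Lemma 6 with $C=R+2$ to every block. For a block of length $r\le T$, the choice of $\mu^*$ ensures $\mu Cr\le1/2$ and $(\mu Cr)^2\le\mu\eta r$. Multiplying the bounds and using $N-T\le BT\le N$, we obtain
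$$\|\Psi(t,k)\|\le e^{-\mu\lambda(N-T)+\mu(n+1)\eta N}\prod_{i=1}^n\exp\Big(\mu\sum_{b=0}^{B-1}Z_{k+bT}^i\Big)\exp\Big(2\mu\sum_{j=k+1}^t\Delta_j^i\Big).\tag{16}$$

*Taking moments.* By Hölder's inequality, the $L_p$ norm of the product of the $2n$ random factors in (16) is at most the product of their $L_{2np}$ norms. Lemma 5 with $s=2np\mu$ bounds each norm of the first kind by $e^{\mu\eta N}$. Lemma 4 with $s=4np\mu$ bounds each norm of the second kind by $e^{2\mu(\kappa+\eta N)}$. Since $(4n+1)\eta\le\lambda/2$,
$$\|\Psi(t,k)\|_{L_p}\le e^{\mu(T+2n\kappa)}\,e^{-\mu N(\lambda-(4n+1)\eta)}\le2e^{-\mu\lambda N/2}.$$
The inequality $e^{-x}\le1-x/2$ on $[0,1]$ now gives (15). ∎

## 6. CONCLUDING REMARKS

Under Conditions 1–3, for each consensus weight and all sufficiently small gains, the $L_p$-exponential stability of the consensus LMS filter follows from the pathwise inequality (16) and Hölder's inequality. The argument needs neither the stability of the averaged product nor exponential moments of centered sums of unbounded matrices. The tracking bound of Xie and Guo (2017, Theorem 2) is deduced from stability, so it can be based on Theorem 1 as well, with constants depending on $\nu$.

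Two questions are not addressed here:

- The bound on $\mu^*$ is crude. Remark 4 shows that in general $\mu^*$ must tend to zero with $\nu$, but we have not determined how fast.
- Lemmas 3 and 6 use symmetry, so directed networks would need a further argument.
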